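# Learning with Adversarially Missing Label Information: The γ-VC Dimension Determines the Sample Complexity of Symmetric Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Syed and Taskar, a labeler inspects the whole training set before deciding what to disclose about its labels. We ask how many examples a learner needs for its test error to come within $\varepsilon$ of the best guarantee that the disclosed information permits on the training set itself. For binary labels, randomized predictors and a target in a nontrivial VC class $H$ closed under negation, the answer is $\mathrm{VC}_{\Theta(\varepsilon)}(H)/\varepsilon^2$, up to one logarithmic factor. Here $\mathrm{VC}_\gamma$ is the dimension that measures the expressive power of boosting. The possible exponents of $1/\varepsilon$ for such classes form exactly the set $\{2\}\cup[3,4)$, and half-planes need $\Theta(\varepsilon^{-10/3})$ examples. Unlabeled data that the labeler has not seen restore the exponent 2. For halfspaces in sufficiently high dimension, a polynomial slowdown persists even if the labeler can only hide labels.

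## 1 Introduction

A person who labels data often looks through the data first and then chooses what to report. Syed and Taskar [1] modeled this by letting an adversary see the training set and hand the learner a *label regularization function* $R$, which penalizes candidate labelings. They bounded test error by the worst penalized training error, and minimized a regularized form of this bound with their algorithm GAME. On finite domains, and under three assumptions on $R$, they also proved a lower bound that loses a factor of four.

Their upper bound suggests a target. Minimize it over all randomized predictions of the training labels, and call the result the *value* of $R$. No better guarantee is possible on the training set. We determine how many examples are needed to obtain the same guarantee on new data.

Our results concern binary labels and a target in a VC class $H$ that is closed under negation and has more than two members.

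- **Theorem 1.** The sample complexity is $\mathrm{VC}_{\Theta(\varepsilon)}(H)/\varepsilon^2$, up to a factor $O(\log(1/\varepsilon))$. For halfspaces in $\mathbb R^r$ it is $\Theta_r(\varepsilon^{-4+2/(r+1)})$.
- **Theorem 2.** The exponent of $1/\varepsilon$ is 2 for finite classes and lies in $[3,4)$ for infinite ones. Every number in $[3,4)$ occurs.
- **Theorem 3.** If the learner has as many unlabeled examples of its own as the labeler has seen, then $\Theta(d/\varepsilon^2)$ examples are necessary and sufficient, where $d$ is the VC dimension.
- **Theorem 4.** If the labeler may only hide labels, the optimal excess error from $m$ examples for halfspaces in $\mathbb R^r$, $r\ge24$, is $m^{-1/4-\Theta(1/r)}$.

The lower bound in Theorem 1 uses finite-valued penalties, and we do not give a characterization for labelers that only hide labels. We make no claims about running time.

The closest earlier result is due to Blanc [3]. When an adversary flips an $\eta$ fraction of the training labels (nasty classification noise [4]), his oracle-efficient learner finds a randomized predictor with error $\eta+\varepsilon$ from $\tilde O(d/\varepsilon^4)$ examples. Label flips are a special case of the model studied here, and our upper bound gives an exponent below 4 for each fixed VC class.

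Adversaries that see the sample can cost only polynomially more examples than those that do not [5], and a polynomial gap is known for mean testing [6]. Balsubramani and Freund [7] solve a game of the present kind when the test points are given in advance. Göpfert et al. [9] discuss when unlabeled data can improve learning rates. The $\gamma$-VC dimension was introduced by Alon, Gonen, Hazan and Moran [2] to study boosting; see also [8].

## 2 Preliminaries

Let $H\subseteq\{\pm1\}^{\mathcal X}$ have finite VC dimension $d$, and let $K$ be its convex hull. A *predictor* is a function $f:\mathcal X\to[-1,1]$, which predicts $+1$ at $z$ with probability $(1+f(z))/2$. For a distribution $P$ write
$$\langle f,h\rangle_P=E_P[fh],\qquad \|f\|_P=E_P|f|,\qquad L_P(f,h)=\tfrac12(1-\langle f,h\rangle_P).$$
Thus $L_P$ is the 0-1 loss. A sample $\mathbf x$ in a subscript stands for its empirical distribution, and there we also allow a vector $\mathbf p\in[-1,1]^m$ in place of $f$.

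The letters $c,C$ denote positive constants, absolute unless indicated otherwise. The notation $\asymp$ hides constants depending on $H$. We make the customary measurability assumptions. All lower bounds use finitely supported distributions.

The training set is $\mathbf x\sim\mathcal D^m$, with labels $\mathbf y=h^*(\mathbf x)$. The labeler knows $\mathcal D$, $h^*$ and $\mathbf x$, and may randomize. It chooses any $R:\{\pm1\}^m\to\mathbb R\cup\{\infty\}$ with $R(\mathbf y)<\infty$. The learner receives $\mathbf x$, $R$, and $u\ge0$ further unlabeled examples from $\mathcal D$ that the labeler has not seen. It outputs a predictor.

The following assumptions hold throughout.

**Assumption 1 (Realizability).** $h^*\in H$.

**Assumption 2 (Symmetry).** $H=-H$ and $|H|>2$.

Assumption 2 implies $d\ge2$. Our upper bounds extend to other classes by passing to $H\cup-H$.

**Definition 1 (Value).**
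$$\mathrm{val}(R)=\min_{\mathbf p\in[-1,1]^m}\ \max_{h\in H}\ \big(L_{\mathbf x}(\mathbf p,h)-R(h(\mathbf x))\big).$$

A minimizer $\mathbf p$ satisfies
$$L_{\mathbf x}(\mathbf p,h^*)\le \mathrm{val}(R)+R(\mathbf y).\tag{1}$$
The right side is at most the bound of [1, Theorem 1] for 0-1 loss, whichever classifier is used there.

**Definition 2 (Sample Complexity).** The *excess* of $f$ is $L_{\mathcal D}(f,h^*)-\mathrm{val}(R)-R(\mathbf y)$. Let
$$\mathcal E(m,u)=\inf_{\text{learner}}\ \sup_{\mathcal D,\,h^*,\,\text{labeler}}E\big[\max(\text{excess},0)\big].$$
The sample complexity $m_H(\varepsilon)$ is the least $m\geq1$ such that $\mathcal E(m',0)\le\varepsilon$ for all $m'\ge m$.

Two kinds of labeler will appear.

- A labeler that *only hides labels* reveals some entries of $\mathbf y$. Then $R$ is $0$ on labelings that agree with those entries and $\infty$ elsewhere.
- A labeler that *flips labels* presents a vector $\mathbf p\in\{\pm1\}^m$, and $R(\mathbf y')$ is the fraction of entries where $\mathbf y'$ differs from $\mathbf p$. Then $\mathrm{val}(R)\le0$, and $R(\mathbf y)$ is the fraction actually flipped, which is not fixed in advance.

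**Definition 3 ($\gamma$-VC Dimension [2]).** A finite set $T\subseteq\mathcal X$ is *$\gamma$-shattered* if
$$\max_{h\in H}\sum_{z\in T}v(z)h(z)\ge\gamma\|v\|_1\quad\text{for all }v\in\mathbb R^T.$$
Equivalently, by the separation theorem, $K|_T\supseteq[-\gamma,\gamma]^T$. The largest size of such a set is $\mathrm{VC}_\gamma=\mathrm{VC}_\gamma(H)$.

We have $\mathrm{VC}_\gamma\ge d$ for $\gamma\le1$. Call $H$ *$\beta$-regular*, for $\beta>0$, if $\mathrm{VC}_\gamma\asymp\gamma^{-\beta}$ on $(0,1]$.

We use three known facts. Put $\Delta(P,P')=\sup_{\mu\in K}\big|\|\mu\|_P-\|\mu\|_{P'}\big|$.

**Fact 1 (Uniform Convergence; see [16]).** *If $\mathbf x\sim\mathcal D^m$ and $F$ is a fixed finite set of $\pm1$-valued functions, then*
$$E\,\Delta(\mathcal D,\mathbf x)\le C\sqrt{\frac dm},\qquad E\sup_{f\in F,\,h\in H}|\langle f,h\rangle_{\mathcal D}-\langle f,h\rangle_{\mathbf x}|\le C\sqrt{\frac{d+\log|F|}{m}}.$$

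The first bound follows from the VC bound by symmetrization and contraction. The second follows by applying the VC bound and McDiarmid's inequality to each class $fH$.

Let $\mathrm{Ent}(\varepsilon)$ be the logarithm of the largest size of a subset of $K$ that is $\varepsilon$-separated in $L_2(P)$ for some finitely supported $P$. Since $K$ is convex and symmetric, its fat-shattering dimension at gap $2\gamma$ equals $\mathrm{VC}_\gamma$.

**Fact 2 ([13, Theorem 1], [14, Theorem 1.3]).** *For $0<\varepsilon<1$, $\mathrm{Ent}(\varepsilon)\le C\,\mathrm{VC}_{c\varepsilon}\log(2/\varepsilon)$. If some $a>1$ satisfies $\mathrm{VC}_{a\gamma}\le\frac12\mathrm{VC}_\gamma$ for all $\gamma>0$, then $\mathrm{Ent}(\varepsilon)\le C_a\mathrm{VC}_{c\varepsilon}$.*

Every $\beta$-regular class satisfies the last hypothesis.

**Fact 3 ([2]).** *Every class of VC dimension $d$ has $\mathrm{VC}_\gamma=O_d(\gamma^{-2d/(d+1)})$. Halfspaces in $\mathbb R^r$ have $\mathrm{VC}_\gamma=\Theta_r(\gamma^{-2r/(r+1)})$.*

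We include both open and closed halfspaces, so that Assumption 2 holds.

## 3 Theorems 1, 2 and 3

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For all $0<\varepsilon\le1/31$,*
$$c\,\frac{\mathrm{VC}_{31\varepsilon}}{\varepsilon^2}\ \le\ m_H(\varepsilon)\ \le\ C\,\frac{\mathrm{VC}_{c\varepsilon}}{\varepsilon^2}\log\frac1\varepsilon .$$
*If $H$ is $\beta$-regular, then $m_H(\varepsilon)\asymp\varepsilon^{-2-\beta}$.*

The upper bound is achieved by Algorithm 1, which is analyzed in Section 5. We begin with a weaker lower bound, which shows how a labeler profits from chance fluctuations in the sample.

**Theorem 1′ (Warm-up).** *Let $k=\lfloor d/2\rfloor$. For all $m\ge d$ and all $u$, $\mathcal E(m,u)\ge\frac18\sqrt{k/m}$.*

*Proof.* Let $\mathcal D$ be uniform on $2k$ shattered points, arranged in pairs, and let their labels be uniformly random. In each pair the labeler hides the labels of the point that occurs less often, breaking ties in a fixed way. The hidden points have mass $1/2$, so every learner has expected error at least $1/4$.

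Let $N_j$ be the difference of the two counts in pair $j$. Predicting $0$ on the hidden examples shows that $\mathrm{val}(R)\le\frac14-\frac1{4m}\sum_j|N_j|$. We have $EN_j^2=m/k$ and $EN_j^4\le4(m/k)^2$. Hölder's inequality gives $E|N_j|\ge\frac12\sqrt{m/k}$, and the claim follows. ∎

We next exploit fluctuations on a $\gamma$-shattered set, which may be much larger than $d$. The labels on such a set cannot be chosen freely, so we need a different source of ambiguity. The labeler will build its message around a small tilt of the data distribution. Sometimes this is the true tilt, and sometimes it is invented to fit the sample. The two cases look identical to the learner but call for different predictions.

Let $T$ be $\gamma$-shattered, with even size $n$, and put $\tau=\gamma/2\le1/2$. Arrange $T$ in pairs and fix $h_0\in H$. For each $\sigma:T\to\{\pm1\}$ that takes opposite signs within every pair, define
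$$P_\sigma(z)=\frac{1+\tau\sigma(z)}n,\qquad p_\sigma=-\sigma h_0 .$$
By Definition 3 there is a distribution $\nu_\sigma$ on $H$ with
$$E_{g\sim\nu_\sigma}\,g(z)=\frac{\tau\,p_\sigma(z)}{1+\tau\sigma(z)}\qquad(z\in T),\tag{2}$$
because the right side has absolute value at most $\gamma$.

Draw $\sigma$ uniformly. Given $\sigma$, draw $\mathbf x\sim P_\sigma^m$ and $g\sim\nu_\sigma$ independently. Then draw $\sigma'$ afresh from the conditional law of $\sigma$ given $\mathbf x$. Consider three scenarios for the data distribution and the target:
$$(P^1,h^1)=(P_\sigma,h_0),\qquad(P^2,h^2)=(P_{\sigma'},-h_0),\qquad(P^3,h^3)=(P_\sigma,g).$$

In all three, the labeler's message will be the same function of $(\mathbf x,\sigma)$. This is legitimate in scenarios 1 and 3, where the labeler knows $\sigma$. In scenario 2, the same joint law arises from drawing $\sigma'$ uniformly, then drawing $\mathbf x\sim P_{\sigma'}^m$, and then letting the labeler draw $\sigma$ from the posterior. So each scenario is a mixture of instances allowed by Definition 2.

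**Lemma 1.** *Let $Z(f)=\frac1n\sum_{z\in T}f(z)h_0(z)\sigma'(z)$. Write $E_g$ for expectation over $g$ alone.*

*(a) For every fixed predictor $f$, $\ E_g\sum_{i=1}^3L_{P^i}(f,h^i)=\frac32+\frac\tau2Z(f)$.*

*(b) $E_g\sum_{i=1}^3L_{P_\sigma}(p_\sigma,h^i)=\frac32-\frac\tau2$, and $E_g\sum_{i=1}^3L_{\mathbf x}(p_\sigma,h^i)\le\frac32-\frac\tau3$.*

*(c) If $f$ is random and independent of $\sigma'$ given $\mathbf x$, then $|EZ(f)|\le2\tau\sqrt{m/n}$. This remains true if the examples are drawn from $\lambda P_\sigma+(1-\lambda)P_0$ for a fixed weight $\lambda$ and a fixed distribution $P_0$.*

*Proof.* (a) By Eq. (2), the three expected correlations are
$$\tfrac1n\textstyle\sum fh_0(1+\tau\sigma),\qquad-\tfrac1n\sum fh_0(1+\tau\sigma'),\qquad-\tfrac\tau n\sum fh_0\sigma .$$
They add up to $-\tau Z(f)$.

(b) The terms $i=1,2$ add up to 1 in both sums. By Eq. (2), $E_g[p_\sigma(z)g(z)]=\tau/(1+\tau\sigma(z))$. This function has mean $\tau$ under $P_\sigma$ and is everywhere at least $2\tau/3$.

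(c) Conditioning on $\mathbf x$ gives
$$|EZ(f)|\le\frac1n\sum_zE\big|E[\sigma(z)\mid\mathbf x]\big|.$$
Each term of the sum is the total variation distance between the laws of $\mathbf x$ given $\sigma(z)=1$ and given $\sigma(z)=-1$. If two tilts differ in one pair, the KL divergence between the laws of one example is
$$\frac2n\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{8\tau^2}n.$$
Mixing with $P_0$ can only decrease it. Pinsker's inequality and convexity of total variation now bound each term by $2\tau\sqrt{m/n}$. ∎

**Lemma 2.** *If $0<\gamma\le1$, $m\le\mathrm{VC}_\gamma/(200\gamma^2)$ and $u\le1/(50\gamma^2)$, then $\mathcal E(m,u)\ge\gamma/30$.*

*Proof.* Take $T$ as above with $n\ge\mathrm{VC}_\gamma/2$, so that $2\tau\sqrt{m/n}\le1/10$. The labeler flips the labels to $p_\sigma(\mathbf x)$. The excess of a predictor $f$ in scenario $i$ is then at least $L_{P^i}(f,h^i)-L_{\mathbf x}(p_\sigma,h^i)$.

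The extra unlabeled sample has law $P_\sigma^u$ in scenarios 1 and 3, and law $P_{\sigma'}^u$ in scenario 2. By Pinsker's inequality, these laws are within total variation distance $\tau\sqrt{2u}\le1/10$. Given $(\sigma,\sigma')$, couple the two samples, independently of everything else, so that they agree on an event $A$ of probability at least $9/10$.

Let $f$ be the learner's output in scenario 1. It is independent of $\sigma'$ given $\mathbf x$. If we use the same internal randomness throughout, then on $A$ it is the output in all three scenarios. Given $\sigma$, the target $g$ is independent of all the other variables. Hence
$$\begin{aligned}3\,\mathcal E(m,u)&\ge E\Big[1_A\sum_{i=1}^3\big(L_{P^i}(f,h^i)-L_{\mathbf x}(p_\sigma,h^i)\big)\Big]\\&\ge\frac\tau3\Pr[A]+\frac\tau2E[1_AZ(f)]\\&\ge\frac{3\tau}{10}-\frac\tau2\Big(\frac1{10}+\frac1{10}\Big)=\frac\gamma{10},\end{aligned}$$
where the second line uses Lemma 1(a,b), and the third uses Lemma 1(c) and $|Z(f)|\le1$. ∎

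*Proof of Theorem 1.* For the lower bound, apply Lemma 2 with $\gamma=31\varepsilon$. For the upper bounds, apply Theorem 5 of Section 5 with accuracy $\varepsilon/2$, and use Fact 2 and $d\le\mathrm{VC}_{c\varepsilon}$. ∎

**Corollary 1.** *For halfspaces in $\mathbb R^r$, $m_H(\varepsilon)=\Theta_r(\varepsilon^{-4+2/(r+1)})$.*

This follows from Fact 3. In ordinary PAC learning, the exponent of $1/\varepsilon$ is the same for all nontrivial VC classes. Here it depends on the class, and we can list its possible values.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $e(H)=\limsup_{\varepsilon\to0}\frac{\log m_H(\varepsilon)}{\log(1/\varepsilon)}$.*

*(a) If $H$ is finite, then $e(H)=2$.*

*(b) If $H$ is infinite, then $3\le e(H)\le4-\frac2{d+1}$.*

*(c) Every number in $[3,4)$ equals $e(H)$ for some VC class $H$ satisfying Assumption 2.*

*Proof.* (a) We have $2\le\mathrm{VC}_\gamma\le|H|$ for $\gamma\le 1$. Apply Theorem 1.

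(b) The upper bound follows from Fact 3. For the lower bound we use a standard Ramsey argument (compare [15]).

Starting from $H$, repeatedly choose a point $z_i$ on which the current infinite subclass is not constant. Keep an infinite part of it that has a common label $b_i$ at $z_i$, and choose $h_i$ from the discarded part. Then $b_ih_j(z_i)$ equals $1$ for $i<j$ and $-1$ for $i=j$. By Ramsey's theorem, we may pass to an infinite subsequence on which it has a constant value for $i>j$.

Let $T=\{z_1,\dots,z_n\}$ and $j\le n$. If that constant is $-1$, then $(h_{j+1}-h_j)/2$ equals $\pm1_{\{z_j\}}$ on $T$. If it is $+1$, the same is true of $(h_{n+1}-h_j)/2$. Thus $K|_T$ contains the unit $\ell_1$ ball, and hence $[-1/n,1/n]^T$. So $\mathrm{VC}_{1/n}\ge n$, and Theorem 1 gives $e(H)\ge3$.

(c) Halfspaces in $\mathbb R$ give the value 3. Fix $\beta\in(1,2)$ and put $a=2/\beta-1\in(0,1)$. By Theorem 1, it suffices to construct a symmetric VC class with $\mathrm{VC}_\gamma=\gamma^{-\beta+o(1)}$.

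Draw $n^4$ random subsets of an $n$-point set $X_n$, including each point independently with probability $\rho=n^{-a}$. Write $v(S)=\sum_{z\in S}v(z)$ and $t_k=(16/a)k^{1-a}$. We claim that for large $n$ the following hold together with positive probability:

(i) $\max_S|v(S)|\ge\frac12n^{-1/\beta}\|v\|_1$ for all $v\in\mathbb R^{X_n}$.

(ii) For every $k$ and every $k$-point set $U\subseteq X_n$, at most $k/2$ of the sets meet $U$ in more than $t_k$ points.

For (i), let $\Gamma=\sum_S1_S1_S^\top$. Then $E\Gamma\succeq\frac12n^4\rho I$ and $E\|\Gamma-E\Gamma\|_F^2\le n^6$. So for large $n$ we have $\Gamma\succeq\frac14n^4\rho I$ with probability at least $3/4$. In that case $\max_S|v(S)|\ge\frac12\sqrt\rho\,\|v\|_2$, which implies (i).

For (ii), a given set meets $U$ in more than $t_k$ points with probability at most $(ek\rho/t_k)^{t_k}$. This is at most $n^{-8}$ for large $n$. Indeed, if $k\le n^{a/2}$ the base is at most $n^{-a/2}$. Otherwise the base is at most $1/2$ and $t_k\ge n^{a(1-a)/2}$. With $b=\lfloor k/2\rfloor+1$, the probability that (ii) fails for a given $k$ is therefore at most $n^k(n^4n^{-8})^b\le n^{-2}$. Summing over $k\le n$ proves the claim.

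Let $\mathcal X$ be the disjoint union of the sets $X_n$ for large $n$. Let $H$ consist of the functions $\pm(2\cdot1_S-1)$, where $S$ is empty or one of the chosen sets. Each $1_S$ lies in $K$, so (i) gives $\mathrm{VC}_\gamma=\Omega(\gamma^{-\beta})$.

Now let $U\subseteq\mathcal X$ have $k$ points. Call $S$ *heavy* if $|S\cap U|>t_k$. Applying (ii) within each $X_n$ shows that at most $k/2$ sets are heavy. For large even $k$, shattering $U$ would require a different heavy set for each of its $\frac12\binom k{k/2}$ bisections. Hence $H$ has finite VC dimension $d$, and by Sauer's lemma the sets have at most $(k+1)^d$ traces on $U$.

Let $v$ be a standard Gaussian vector in the subspace of $\mathbb R^U$ defined by $v(U)=0$ and by $v(S\cap U)=0$ for all heavy $S$. The coordinate variances are at most 1 and add up to at least $k/2-1$. Thus $E\|v\|_1\ge ck$ for $k\ge4$. Every $v(S\cap U)$ has variance at most $t_k$, so
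$$E\max_{h\in H}\sum_{z\in U}v(z)h(z)\le C\sqrt{t_k\,d\log k}.$$
If $U$ is $\gamma$-shattered, it follows that $\gamma\le C_\beta k^{-1/\beta}\sqrt{\log k}$. Therefore $\mathrm{VC}_\gamma=\gamma^{-\beta+o(1)}$. ∎

The slow rates arise because the labeler has seen all of the learner's data. The next theorem measures the worth of unlabeled examples that it has not seen.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For all $m\ge d$ and $u\ge1$,*
$$c\sqrt{d/m}\ \le\ \mathcal E(m,u)\ \le\ C\big(\sqrt{d/m}+\sqrt{d/u}\big).$$
*If $H$ is $\beta$-regular, then in the same range*
$$\mathcal E(m,u)\asymp m^{-1/2}+\min\{u^{-1/2},\,m^{-1/(2+\beta)}\}.$$

*Proof.* The first lower bound is Theorem 1′. For the upper bound, condition on $\mathbf x$ and $R$, and let $\mathbf p$ attain $\mathrm{val}(R)$. For each finite multiset $S$, fix a function $q_S:S\to[-1,1]$ maximizing
$$\min_{h\in H}\big(\langle q,h\rangle_S-\langle\mathbf p,h\rangle_{\mathbf x}\big).$$
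Against a mixture $\mu\in K$, the choice $q=\operatorname{sign}\mu$ earns at least $\|\mu\|_S-\|\mu\|_{\mathbf x}$. By the minimax theorem,
$$\langle q_S,h^*\rangle_S\ge\langle\mathbf p,h^*\rangle_{\mathbf x}-\Delta(S,\mathbf x).\tag{3}$$

Let $x'_1,\dots,x'_u$ be the extra examples, and let $S_t$ be the multiset of the first $t$. Define $f_t(z)=q_{S_{t-1}\cup\{z\}}(z)$. The learner outputs the average $f$ of the $f_t$ over $u/2<t\le u$.

We use the two-martingale argument of [12]. Let $Y_t=f_t(x'_t)h^*(x'_t)=q_{S_t}(x'_t)h^*(x'_t)$. Then
$$E[Y_t\mid x'_1,\dots,x'_{t-1}]=\langle f_t,h^*\rangle_{\mathcal D},\qquad E[Y_t\mid S_t,x'_{t+1},\dots,x'_u]=\langle q_{S_t},h^*\rangle_{S_t},$$
the second by exchangeability. Subtracting the first conditional mean from $Y_t$ gives bounded martingale differences. Subtracting the second does so in reversed time. In both cases the average of the differences has expected absolute value at most $C/\sqrt u$.

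So, in expected absolute value, $\langle f,h^*\rangle_{\mathcal D}$ is within $C/\sqrt u$ of the average of the left sides of Eq. (3) for $S=S_t$. Eq. (1) and Fact 1 now give the upper bound.

For $\beta$-regular classes, Theorem 1 also gives $\mathcal E(m,u)\le\mathcal E(m,0)\le C_Hm^{-1/(2+\beta)}$. The matching lower bound follows from Theorem 1′ and from Lemma 2 with $\gamma=c_H\min\{u^{-1/2},m^{-1/(2+\beta)}\}$. ∎

## 4 Theorem 4

The labeler of Lemma 2 uses a finite-valued penalty. For linear classifiers, a labeler can imitate such a penalty just by choosing which true labels to reveal. Let $\mathcal E^{\rm hide}(m)$ be defined like $\mathcal E(m,0)$, with the supremum restricted to labelers that only hide labels.

**Theorem 4.** *Let $H$ be the class of halfspaces in $\mathbb R^r$, where $r\ge24$, and suppose Assumption 1 holds. For all sufficiently large $m$,*
$$c_r\,m^{-\frac14-\frac4{r-3}}\ \le\ \mathcal E^{\rm hide}(m)\ \le\ C_r\,m^{-\frac14-\frac1{8r+4}}.$$

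*Proof.* The upper bound follows from Corollary 1. For the lower bound we add two kinds of examples to the construction of Section 3. *Padding* examples turn the penalty of a hypothesis into actual errors. The revealed labels of *address* examples specify how much padding each hypothesis may have.

**Duality.** It is convenient to let examples be *tests*, meaning nonzero affine functions $A$ on $\mathbb R^r$. A hypothesis $w\in\mathbb R^r$ gives $A$ the label $\operatorname{sign}A(w)$. We will use finitely many tests, no two proportional, including the constant test $1$.

To view them as points, write $A(w)=v_A\cdot(w,1)$ and choose a linear functional $\phi$ that vanishes on no $v_A$. Map $A$ to $v_A/\phi(v_A)$ in the hyperplane $\{\phi=1\}\cong\mathbb R^r$, and multiply its label by the known sign of $\phi(v_A)$. The halfspace labelings under which the constant test is positive then correspond exactly to the labelings by vectors $w$ at which no test vanishes.

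**A shattered set.** Let $k=r-3$, and let $q$ be the least even integer with $q^{2k}\ge m$. Put $T=\{0,\dots,q-1\}^k$, $n=q^k$, $Q=kq^2$ and
$$J=\{-q,\dots,q\}^k\times\{1-Q,\dots,Q\},\qquad g_{(a,b)}(z)=\operatorname{sign}(a\cdot z-b+\tfrac12).$$
The family $\{g_j:j\in J\}$ is closed under negation.

For any $v\in\mathbb R^T$, Parseval's identity gives an $a\in T$ with
$$\Big|\sum_zv(z)e^{2\pi\mathrm i\,a\cdot z/q}\Big|\ge\|v\|_2\ge\|v\|_1/\sqrt n.$$
On $T$ we also have
$$e^{2\pi\mathrm i\,a\cdot z/q}=\frac12\sum_{b=0}^{Q-1}e^{2\pi\mathrm ib/q}\big(g_{(a,b)}(z)-g_{(a,b+1)}(z)\big).$$
So this family $\gamma$-shatters $T$ with $\gamma=1/(Q\sqrt n)$. Define $\tau,h_0,P_\sigma,p_\sigma,\nu_\sigma$ from this family as in Section 3.

**The tests.** Write $w=(\alpha,s,\zeta)\in\mathbb R^{k+1}\times\mathbb R\times\mathbb R$, and set
$$\kappa=\frac1{\lceil200/\tau\rceil},\qquad\delta=\frac{\kappa}{4(k+1)Q},\qquad M=2(k+1)Q^2+2 .$$
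For large $q$ we have $1/|J|\le1/n\le\kappa$. There are four weighted groups of tests.

1. *Main.* For $z\in T$, the test $\alpha\cdot(z,-1)+\frac12$ has weight $P_\sigma(z)$.
2. *Guard.* The tests $1$, $\ Q+1\pm\alpha_l$, $\ M\pm s$ and $1\pm\zeta$ share weight 1 equally.
3. *Address.* The tests $A_{j,t}=s+4j\cdot\alpha-2\|j\|_2^2+t$, for $j\in J$ and $t\in\{0,\kappa,\dots,1\}$, share weight 1 equally.
4. *Padding.* We first define *base* functions of $(\alpha,s)$. For each coordinate $l$ and each value $b$ that this coordinate takes in $J$, the functions $\alpha_l-b+\delta$ and $b+\delta-\alpha_l$ each have weight $2M+2+2b^2$. For each $\theta\in\kappa\mathbb Z\cap[-M,M]$, the function $s-\theta$ has weight $\kappa$. Every base function $B$ yields two padding tests $B+\Lambda(\pm\zeta-1)$, each with the weight of $B$. Here $\Lambda$ exceeds every $|B|$ on the box where all guards are positive.

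The total weight is $W=O_r(q^6)$. Dividing the weights by $W$ gives a distribution $\mathcal D_\sigma$, in which only the main tests depend on $\sigma$.

Let $\Pi(\alpha,s)$ be the total weight of the positive base functions. Say that $\alpha$ is *near* $j$ if $\|\alpha-j\|_\infty<\delta$. Of the two base functions for $(l,b)$, both are positive if $|\alpha_l-b|<\delta$, and otherwise exactly one is. Also $2\|j\|_2^2\le M-2$ on $J$. So there is a constant $\Pi_0$ such that, whenever $|s|<M$,
$$0\le\Pi(\alpha,s)-\big(\Pi_0+2\|j\|_2^2+s\big)\le\kappa\qquad\text{if $\alpha$ is near }j\in J,\tag{4}$$
$$\Pi(\alpha,s)\le\Pi_0-3\qquad\text{if $\alpha$ is near no }j\in J.\tag{5}$$

**The targets and the labeler.** Let $\rho_j=L_{P_\sigma}(p_\sigma,g_j)$, and let $t_j$ be $\rho_j$ rounded up to a multiple of $\kappa$. Replace the target $g_j$ by
$$w_j^\pm=\big(j,\ -2\|j\|_2^2-t_j-\kappa/2,\ \pm\zeta_0\big),$$
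with the sign chosen by an independent fair coin. This target agrees with $g_j$ on the main tests, and no base function vanishes at it. Take $\zeta_0<1$ so close to 1 that, for every $B$, the padding test selected by the coin has the sign of $B$. The other padding test is negative.

All guards are positive at $w_j^\pm$, and
$$A_{j',t}(w_j^\pm)=-2\|j'-j\|_2^2+t-t_j-\kappa/2 .$$
Hence $A_{j',t_{j'}}$ is negative under every target, for every $j'\in J$. The labeler reveals the labels of the guards and of these address tests, and hides all other labels. Its message is a function of $(\mathbf x,\sigma)$, and $R(\mathbf y)=0$.

Run the three scenarios of Section 3 with $\mathcal D_\sigma$ in place of $P_\sigma$. In scenario 2 we have $\rho_j=(1-\tau)/2$ for every $\sigma$. So the target in that scenario does not depend on the tilt that the labeler invents, and all three scenarios remain legitimate.

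**The value.** Let $\bar p$ predict $p_\sigma$ on the main tests, $+1$ on the guards, and $-1$ elsewhere. Suppose that every guard and address test occurs in $\mathbf x$, and let $w=(\alpha,s,\zeta)$ agree with the revealed labels. We claim that
$$W\,L_{\mathcal D_\sigma}(\bar p,w)\le\Pi_0+3\kappa.\tag{6}$$

All guards are positive at $w$. So at most one of the two padding tests for $B$ is positive, and only if $B$ is positive. The padding therefore contributes at most $\Pi(\alpha,s)$. If $\alpha$ is near no $j$, Eq. (6) follows from Eq. (5), because the main and address tests have total weight 2.

Suppose instead that $\alpha$ is near $j$. Then $w$ agrees with $g_j$ on the main tests, which contribute $\rho_j\le t_j$. The choice of $\delta$ gives $|4j'\cdot(\alpha-j)|\le\kappa$ for all $j'\in J$. So $A_{j,t_j}(w)<0$ implies
$$s<-2\|j\|_2^2-t_j+\kappa .$$
By Eq. (4), the padding contributes at most $\Pi_0-t_j+2\kappa$. For $j'\ne j$ we have $A_{j',t}(w)<-2\|j'-j\|_2^2+1+2\kappa<0$. So the address tests contribute at most $1/|J|\le\kappa$. This proves Eq. (6).

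There are $O_r(q^{3k/2+4})$ guard and address tests. Each has probability at least $c_rq^{-3k/2-10}$. Since $m\ge c_rq^{2k}$ and $k\ge21$, the probability that some such test is absent is at most $\exp(-c_r\sqrt q)$ for large $q$.

The pair $(\sigma,\mathbf x)$ has the same law in all three scenarios, and $\mathbf x\sim\mathcal D_\sigma^m$ given $\sigma$. Eq. (6) and Fact 1 therefore give
$$E\,\mathrm{val}(R)\le\frac{\Pi_0+3\kappa}W+C_rq^{-k}.\tag{7}$$

**The learner's error.** The learner's input is independent of the coin. If $B$ is positive at the target, each of its two padding tests is thus misclassified with probability $1/2$. By Eq. (4), the expected weighted error on the padding is at least $\Pi_0-\rho_j-2\kappa$, where $j$ is the index of the target.

Add the errors on the main tests and sum over the three scenarios. The expected total is at least
$$\Big(\frac32-\tau^2\sqrt{\frac mn}\Big)+3\Pi_0-\Big(\frac32-\frac\tau2\Big)-6\kappa\ \ge\ 3\Pi_0+\frac\tau4-6\kappa,$$
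where the first bracket comes from Lemma 1(a,c) and the second from the identity in Lemma 1(b). The inequality uses $m\le n^2$, which gives $\tau\sqrt{m/n}\le1/(2Q)$.

Dividing by $3W$ and subtracting Eq. (7), we find a scenario whose expected excess is at least
$$\frac{\tau/12-5\kappa}{W}-C_rq^{-k}\ \ge\ c_rq^{-k/2-8}-C_rq^{-k}.$$
For large $m$ this is at least $c_r'm^{-1/4-4/k}$, as claimed. ∎

## 5 Analysis of Algorithm 1

---

**Algorithm 1** Cross-fitted game over majority votes

1. **Given:** Training set $\mathbf x$, regularizer $R$, accuracy $\varepsilon>0$.
2. Find $\mathbf p$ attaining $\mathrm{val}(R)$.
3. Split $(\mathbf x,\mathbf p)$ by position into halves $(\mathbf x^1,\mathbf p^1)$ and $(\mathbf x^2,\mathbf p^2)$, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$.
4. For $i=1,2$, using only $\mathbf x^{3-i}$, choose a maximal subset $N_i\subseteq K$ that is $\varepsilon$-separated in $L_2(\mathbf x^{3-i})$. Let $F_i=\{\operatorname{sign}\mu:\mu\in N_i\}$, with $\operatorname{sign}0=1$.
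5. For $i=1,2$, find $f_i\in\operatorname{conv}(F_i)$ maximizing $\min_{h\in H}\big(\langle f_i,h\rangle_{\mathbf x^i}-\langle\mathbf p^i,h\rangle_{\mathbf x^i}\big)$.
6. **Return:** $f=(m_1f_1+m_2f_2)/m$.

---

The vector $\mathbf p$ may depend on the sample in any way, so it cannot be treated as a list of independent labels. Algorithm 1 imitates it by a mixture of majority votes, taken from a list that the labeler cannot influence. Mixtures of majority votes obtained from the minimax theorem are also used in [3]. Learning through a cover goes back to [10], and covers of a class of test functions appear in [11].

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. For all $m\ge2$ and $\varepsilon>0$, and against every labeler, the predictor output by Algorithm 1 satisfies*
$$E\big[\max(\text{excess},0)\big]\le\varepsilon+C\sqrt{\frac{d+\mathrm{Ent}(\varepsilon)}m}.$$

*Proof.* Write $\Delta=\Delta(\mathbf x^1,\mathbf x^2)$. Fix $i$ and $\mu\in K$. By maximality, some $\mu'\in N_i$ has $\|\mu-\mu'\|_{\mathbf x^{3-i}}\le\varepsilon$. Since $(\mu-\mu')/2\in K$, it follows that $\|\mu-\mu'\|_{\mathbf x^i}\le\varepsilon+2\Delta$.

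Pointwise, $\mu\operatorname{sign}\mu'\ge|\mu|-2|\mu-\mu'|$. Therefore
$$\max_{f'\in F_i}\langle f',\mu\rangle_{\mathbf x^i}\ge\|\mu\|_{\mathbf x^i}-2\varepsilon-4\Delta\ge\langle\mathbf p^i,\mu\rangle_{\mathbf x^i}-2\varepsilon-4\Delta .$$
This holds for every mixture $\mu$, and the game in step 5 is finite. By the minimax theorem,
$$\langle f_i,h\rangle_{\mathbf x^i}\ge\langle\mathbf p^i,h\rangle_{\mathbf x^i}-2\varepsilon-4\Delta\qquad\text{for all }h\in H.\tag{8}$$

Let
$$G_i=\sup_{f'\in F_i,\,h\in H}|\langle f',h\rangle_{\mathcal D}-\langle f',h\rangle_{\mathbf x^i}|.$$
By linearity, $G_i$ also bounds the deviation of every member of $\operatorname{conv}(F_i)$, however that member is chosen. Averaging Eq. (8) over the two halves, with weights $m_i/m$, gives
$$L_{\mathcal D}(f,h^*)\le L_{\mathbf x}(\mathbf p,h^*)+\varepsilon+2\Delta+\tfrac12(G_1+G_2).$$

By Eq. (1), the excess is at most $\varepsilon+2\Delta+\frac12(G_1+G_2)$. The set $F_i$ is independent of $\mathbf x^i$, and $\log|F_i|\le\mathrm{Ent}(\varepsilon)$. Fact 1 bounds the expectations of $\Delta$, $G_1$ and $G_2$, which proves the theorem. ∎
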